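\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\PaSS}{\texttt{ABC-PaSS}}
\newcommand{\Score}{\texttt{SCORE}}

\title{Likelihood-free inference from fewer simulations than parameters\\ in smooth models with parameter-specific sufficient statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each of the $n$ parameters of a model has its own low-dimensional sufficient statistic, likelihood-free inference can proceed one parameter at a time. A single sweep of such a method takes at least $n$ simulations. We prove that far fewer can suffice for the entire inference. Suppose that each statistic is discrete with probabilities bounded below, or lies in a cube with a density bounded below and enters the score smoothly. Suppose also that the score and its derivatives are bounded in the maximum norm, that the prior is similarly smooth, and that the posterior has log-Sobolev constant $\kappa\ge1$. Then, for every $\beta>0$, a draw within total variation distance $\gamma$ of the full joint posterior can be obtained from $O(\kappa(\kappa n/\gamma)^\beta)$ calls to a black-box simulator. No factor of the likelihood and no dependence graph needs to be known. The key step is a recursion that turns simulations into the score vector plus white Gaussian noise, up to an error of arbitrarily high order. If the statistics are only jointly sufficient, all other assumptions being kept, order $2^n$ simulations can be necessary.
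\end{abstract}

\renewcommand{\abstractname}{Significance Statement}
\begin{abstract}
The cost of simulation-based inference is usually expected to grow quickly with the number of parameters. We show that in smooth models with bounded coupling, a well-mixing posterior and a small sufficient statistic for each parameter, the number of simulations needed for a joint posterior draw grows more slowly than any power of that number. Each simulation informs all parameters at once, and the correlations caused by this sharing can be removed with the simulator itself. The result concerns growth rates, and the constants of the construction are large.
\end{abstract}

\newpage

Approximate Bayesian computation (ABC) replaces evaluations of the likelihood by comparisons between simulated and observed data \cite{beaumont,marjoram}. Its main obstacle is dimension, because a simulation rarely reproduces many statistics at once. Kousathanas \textit{et al.} \cite{pass} proposed to attach a low-dimensional statistic $T_i$ to each parameter $\theta_i$. Their algorithm, \PaSS, changes one parameter, simulates a data set and compares only the statistic of that parameter with its observed value.

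To fix notation, consider data $s$ with a positive density $p(s|\theta)$, where $\theta\in\R^n$ has prior density $\pi$. The log-likelihood and the posterior are
\[
\ell_s(\theta)=\log p(s|\theta),\qquad \mu(\theta)\propto\pi(\theta)\exp \ell_{s_{obs}}(\theta).
\]
A \emph{simulation} is one draw from $p(\cdot|\theta)$ at a value $\theta$ of our choice, and simulations are our only access to $p$. The statistic $T_i$ is sufficient for $\theta_i$ if
\begin{equation}\label{factor}
p(s|\theta)=f_i(T_i(s),\theta)\,g_i(s,\theta_{-i})
\end{equation}
for some unknown functions $f_i$ and $g_i$. Under this condition, \PaSS\ with zero tolerance leaves $\mu$ invariant \cite{pass}. In the linear-model experiments of \cite{pass} its accuracy did not deteriorate with $n$, but the simulation budget was proportional to $n$. Indeed, $n$ simulations are spent before every parameter has had a chance to move. Yet each simulation delivers all $n$ statistics. Can the same simulations serve all parameters, so that the \emph{total} cost becomes nearly independent of dimension?

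Three lines of work bear on this question. The first develops component-wise ABC. Clart\'e \textit{et al.} \cite{clarte} prove convergence of an ABC Gibbs sampler under contraction conditions, and Rodrigues \textit{et al.} \cite{rodrigues} fit the conditional distributions by regression. Sharing simulations is easy if the model is known to split into independent blocks, and it is also the basis of marginal adjustments \cite{nott}. In general, however, sharing transfers the dependence between the statistics to the parameter updates and distorts the joint law. The second line estimates the score $\nabla\ell_s$, for instance from random perturbations of the parameter \cite{ionides,doucet,meeds}. These estimates have bias and noise of unknown distribution. Even with unbiased stochastic gradients, the recent guarantees of \cite{ccdr} grow at least like $\sqrt n$ in our setting. The third line assumes more than a simulator. The exchange algorithm \cite{murray} needs the unnormalized likelihood, and the samplers of \cite{openai,guo}, which use $n^{o(1)}$ queries under weaker smoothness assumptions than ours, need exact first-order information about the log-posterior. We know of no earlier subpolynomial bound for the joint posterior when both the likelihood and the dependence structure are unknown.

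\section*{Updating all parameters from the same simulations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and $W_2$ for the Euclidean Wasserstein distance. Fix an integer $m\ge1$ and positive constants $p_0,B_0,B_1,\dots$, none of which depends on $n$. Our assumptions are the following.

\begin{description}
\item[A1 (sufficiency).] There are unknown functions $a_i$ with $\partial_i\ell_s(\theta)=a_i(T_i(s),\theta)$ for all $i$, $s$ and $\theta$. This follows from (\ref{factor}).

\item[A2 (each statistic can be matched).] Each $T_i$ is of one of two types. A discrete $T_i$ takes each of its possible values with probability at least $p_0$ under every $\theta$. A continuous $T_i$ takes values in $[0,1]^{m_i}$, $m_i\le m$, and has density at least $p_0$ there under every $\theta$. In the continuous case, the partial derivatives of $a_i(\cdot,\theta)$ of order $k$ are bounded by $B_k$ for every $k$.

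\item[A3 (bounded coupling).] Each $\ell_s$ is smooth, and for all $s$, $\theta$ and $k\ge0$,
\begin{equation}\label{smooth}
\big\|D^k\nabla\ell_s(\theta)[v_1,\dots,v_k]\big\|\le B_k\|v_1\|\cdots\|v_k\|.
\end{equation}

\item[A4 (prior and mixing).] The function $\log\pi$ satisfies (\ref{smooth}) for $k\ge1$. The posterior satisfies the log-Sobolev inequality $\KL(\nu|\mu)\le\frac\kappa2\,\E_\nu|\nabla\log(\nu/\mu)|^2$ for all $\nu$, with $\kappa\ge1$.
\end{description}

Condition (\ref{smooth}) holds if $\sum_{j_1,\dots,j_k}|\partial_i\partial_{j_1}\cdots\partial_{j_k}\ell_s|\le B_k$ for each $i$. The $B_k$ need not be small, and every parameter may interact with every other. We make no separate assumption on the dependence between the statistics. An $\alpha$-strongly log-concave posterior satisfies the inequality in A4 with $\kappa=\max(1,1/\alpha)$, but log-concavity is not required. Uniform priors on $[0,1]^n$ are handled by passing to normal quantiles. This preserves A1--A3 up to the constants, and the log-Sobolev inequality is then needed in the new coordinates.

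For a small $\varepsilon>0$ and a constant $\Lambda\ge1$, a \emph{reading} of a function $f$ at $\theta$ is a draw from
\begin{equation}\label{reading}
\Nor\big(\varepsilon^2\nabla f(\theta)/\Lambda,\ I\big).
\end{equation}
The signal in a reading is weak, but its noise is known exactly. Let $\phi$ be the standard normal density, and let $X_a$ have density proportional to $\phi(x)\exp f(\theta+\varepsilon^ax)$. In Materials and methods we describe two random vectors $Y'$ and $Y''$, each built from a bounded number of readings. With $z$ standard normal and all terms independent, they satisfy
\begin{equation}\label{two}
z+X_2+Y'\approx\Nor(\varepsilon^2\nabla f(\theta),3I),\qquad z+Y''\approx\sqrt2\,X_3
\end{equation}
in law, to any prescribed order in $\varepsilon$. The second relation lets us run the proximal sampler \cite{lst,ccsw}:

\begin{enumerate}
\item Draw $\theta$ from the prior.
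\item Draw $y\sim\Nor(\theta,\varepsilon^6I)$.
\item Solve the contractive equation $x=y+\varepsilon^6\nabla\log\pi(x)$, and let
\[
f(\theta')=\ell_{s_{obs}}(\theta')+\log\pi(\theta')-\theta'\cdot\nabla\log\pi(x).
\]
\item Form $Y''$ for $f$ at the point $x$, obtaining the readings from simulations by the procedure \Score\ of the next section. Set $\theta=x+\varepsilon^3(z+Y'')/\sqrt2$.
\item Return to step 2. After $N$ rounds, output $\theta$.
\end{enumerate}

\begin{thm}\label{main}
Assume A1--A4. For every $\beta>0$ there is a constant $C$, depending only on $\beta$, $m$, $p_0$ and the $B_k$, with the following property. For every $n$ and $\gamma\in(0,1/2]$, the algorithm can be tuned so that its output is within total variation distance $\gamma$ of $\mu$ and it uses at most
\[
C\kappa\,(\kappa n/\gamma)^{\beta}
\]
simulations on every run. Besides the simulator, it uses only $s_{obs}$, the prior, the statistics $T_i$ and the constants in A2--A4.
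\end{thm}

Theorem \ref{main} is proved in the Appendix. For bounded $\kappa$, the cost is $n^{o(1)}$ even when $\gamma$ is a fixed negative power of $n$. The error bound applies to the joint law of all $n$ parameters, and it includes both burn-in and the bias due to positive tolerances.

\subsection*{Toy model 1: Overlapping local effects}

Let the data consist of observations in a fixed finite set that are independent given $\theta$. Suppose that each observation depends on at most $\Delta$ parameters and each parameter affects at most $\Delta$ observations. Suppose also that the outcome probabilities are unknown functions of $\theta$, uniformly bounded below and with uniformly bounded derivatives of each order. Let $T_i$ list the observations affected by $\theta_i$. Then $\partial_i\ell_s$ is a sum of at most $\Delta$ terms, each involving at most $\Delta$ parameters, so A1--A3 hold. With a standard normal prior and $B_1<1$, A4 holds with $\kappa=1/(1-B_1)$. A model with dense and unknown interactions is treated below.

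\section*{From sufficient statistics to the score}

Draw $X\sim\Nor(0,I)$ and simulate $S$ at $\theta+\varepsilon^2X$. By Bayes' formula, the law of $X$ given $S$ is exactly that of $X_2$ for $f=\ell_S$. Its mean is close to $\varepsilon^2\nabla\ell_S(\theta)$, as exploited in \cite{ionides,doucet}. By A1, the $i$-th coordinate of this score is also the score of $s$ whenever $T_i(S)=T_i(s)$. This suggests letting each parameter take its coordinate of $X$ from a simulation in which its own statistic matched.

Coordinates taken from the same simulation are correlated, however. Each correlation is small, but their effect on the joint law accumulates with $n$. The first relation in (\ref{two}) removes this dependence, at the price of readings of $\ell_S$, which are what we are trying to produce. The circle can be broken because \emph{$Y'$ depends on its readings only through coefficients of order $\varepsilon$}. Inaccurate readings therefore yield more accurate ones.

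The procedure $\Score_0(\theta,s)$ returns a standard normal vector. For $j\ge1$, $\Score_j(\theta,s)$ is:

\begin{enumerate}
\item For $k=1,\dots,L$, draw $X^k\sim\Nor(0,I)$ and simulate $S^k$ at $\theta+\varepsilon^2X^k$.
\item For each $k$, form $Y'$ for $f=\ell_{S^k}$ at $\theta$, replacing every reading by a fresh call to $\Score_{j-1}(\cdot,S^k)$. Call the result $Y^k$, and set $V^k=z^k+X^k+Y^k$ with $z^k\sim\Nor(0,I)$.
\item For each $i$, choose weights $w_{i1},\dots,w_{iL}$ by comparing the $T_i(S^k)$ with $T_i(s)$. For a discrete statistic, give weight one to the first match. For a continuous statistic, interpolate between simulations within a tolerance $\delta$ (see Materials and methods).
\item With independent standard normal $\zeta_i$, return the vector with coordinates
\[
\frac1\Lambda\Big[\sum_kw_{ik}V^k_i+\Big(\Lambda^2-3\sum_kw_{ik}^2\Big)^{1/2}\zeta_i\Big].
\]
\end{enumerate}

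\begin{thm}\label{score}
Assume A1--A3. For every integer $R\ge1$ there are constants $\Lambda$, $C$ and $\varepsilon_0$, depending only on $R$, $m$, $p_0$ and the $B_k$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. With the tuning given in Materials and methods, $\Score_{2R}(\theta,s)$ uses at most $C\varepsilon^{-2}$ simulations, and for all $\theta$ and $s$ its law satisfies
\[
W_2\Big(\Score_{2R}(\theta,s),\ \Nor\big(\varepsilon^2\nabla\ell_s(\theta)/\Lambda,I\big)\Big)\le Cn\varepsilon^R .
\]
If all statistics are discrete, $C\log^{2R}(1/\varepsilon)$ simulations suffice.
\end{thm}

The proof is in the Appendix. The important feature is that the exponent in the cost $C\varepsilon^{-2}$ does not depend on $R$. We can therefore take $\varepsilon$ to be an arbitrarily small negative power of $n$ and still make the error negligible.

\subsection*{Toy model 2: Scrambled statistics}

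It is essential that each statistic be sufficient for its own parameter. Let $n\ge2$, let the prior be standard normal, and let $b_1,\dots,b_n\in\{-1,1\}$ be independent with means $\frac12\tanh\theta_i$. Let $y=\sigma(b)$ for an unknown permutation $\sigma$ of $\{-1,1\}^n$. With independent fair signs $e_1,\dots,e_n$ and $e_{n+1}=e_1$, the data are the pairs $T_i=(e_i,e_{i+1}y_i)$. A standard search argument gives the following.

\begin{thm}\label{lower}
These models satisfy A2--A4 with absolute constants, and $(T_1,\dots,T_n)$ is sufficient for $\theta$. For all large $n$ and any fixed $s_{obs}$, every algorithm that uses at most $2^{n-2}$ simulations has total variation error greater than $1/2$ for some $\sigma$.
\end{thm}

\section*{Selection at many linked loci}

One motivation of \cite{pass} was the joint inference of many selection coefficients. Consider one round of viability selection on haplotypes $x\in\{-1,1\}^n$, after which their frequencies are proportional to
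\[
\exp\Big(\tfrac12x^{\top}Jx+\sum_i\eta_i(\theta_i)x_i\Big).
\]
The symmetric matrix $J$ describes linkage disequilibrium, and $\eta_i$ maps the parameter of locus $i$ to its effect on log-fitness. Both are unknown, and $J$ may be dense. We observe a fixed number $H$ of independent haplotypes, and $T_i$ is the sum of their $i$-th coordinates.

Suppose that $\sum_j|J_{ij}|<1/4$ for every $i$, and that the $\eta_i$ and their derivatives of each order are bounded uniformly in $i$ and $n$. Then A1--A3 hold (see Materials and methods). If the prior is standard normal and $|\eta_i''|\le1/(4H)$, then A4 holds with $\kappa=2$. In this case Theorem \ref{main} gives a joint posterior draw for all $n$ loci from $n^{o(1)}$ simulated data sets, without estimating $J$.

\section*{Conclusion}

Parameter-specific sufficiency was introduced to make single-parameter updates feasible. Under A2--A4 it allows all parameters to be updated from the same simulations. For bounded $\kappa$ and fixed accuracy, it reduces the worst-case number of simulations from exponential to $n^{o(1)}$.

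The result has clear limits. It counts simulations, each of which produces all $n$ statistics, so the running time remains at least linear in $n$. Its constants are large, and we make no claim about performance at moderate $n$. It requires exact sufficiency and bounded scores. It therefore covers neither the unbounded Gaussian statistics of \cite{pass} nor the approximately sufficient statistics of their Wright--Fisher application.

\section*{Materials and methods}

Throughout, $C$ and $c$ denote positive constants that depend only on $R$, $\Lambda$, $m$, $p_0$ and the $B_k$, and $\varepsilon$ is smaller than such a constant.

\subsection*{The corrections $Y'$ and $Y''$}

Call a smooth $f$ \emph{regular at} $\theta$ if $\|\nabla f(\theta)\|\le B_0$ and $f$ satisfies (\ref{smooth}) everywhere for $k\ge1$, with $2B_k$ in place of $B_k$. Its Hessian is symmetric with absolute row sums at most $2B_1$, so $\nabla f$ is $2B_1$-Lipschitz in the Euclidean norm too. Write
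\[
O(x)=\zeta+\varepsilon^2\nabla f(\theta+\varepsilon x)/\Lambda
\]
for a reading at $\theta+\varepsilon x$, where $\zeta\sim\Nor(0,I)$ is drawn afresh at each use.

A \emph{circuit} starts from finitely many independent standard normal vectors, one of which is called $\xi$. It takes finitely many readings $O(x)$, where each $x$ is a linear combination of these vectors and of earlier readings. It returns another such combination. All coefficients are fixed real numbers. A \emph{correction of order $R$} is a vector
\begin{equation}\label{corr}
Y=\xi+\sum_{j=1}^R\varepsilon^jG_j,
\end{equation}
where the $G_j$ are circuits sharing the same $\xi$.

\begin{lem}\label{lemma}
For every $R$ and $\Lambda$ there are corrections $Y'$ and $Y''$ of order $R$, whose circuits depend only on $R$ and $\Lambda$, with the following property. If $f$ is regular at $\theta$, both approximations in (\ref{two}) hold with error at most $Cn\varepsilon^R$, in total variation and in $W_2$.
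\end{lem}

The proof in the Appendix is constructive. Its algebraic part resembles the tree expansions used for order conditions of stochastic Runge--Kutta methods \cite{lv}. Its analytic part iterates Gaussian integration by parts, in the spirit of the Malliavin--Stein method \cite{np} and of higher-order Stein kernels \cite{fathi}.

\subsection*{Weights and tuning of \Score}

Given $R$, we use the correction $Y'$ of order $R+1$ and set
\[
\delta=\varepsilon^{1/(2mR)},\qquad d=2mR^2,\qquad L=\lceil C\delta^{-m}\log(1/\varepsilon)\rceil,
\]
so that $\delta^d=\varepsilon^R$. If all statistics are discrete, the factor $\delta^{-m}$ is omitted. The $S^k$ are independent draws from a mixture of the laws $p(\cdot|\theta')$, so they inherit the lower bounds in A2.

For discrete $T_i$, the first $k$ with $T_i(S^k)=T_i(s)$ receives weight one and all others weight zero. A match is missing with probability at most $(1-p_0)^L\le\varepsilon^{2R}$.

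For continuous $T_i$, we use a higher-order analogue of regression adjustment \cite{beaumont}. Fix interior points of $[0,1]^{m_i}$ at which interpolation by polynomials of degree less than $d$ is uniquely solvable. By continuity, there are small disjoint cubes around these points such that any choice of one point per cube is again uniquely solvable, with interpolation weights uniformly bounded on $[0,1]^{m_i}$. Map this configuration onto a cube of side $\delta$ that contains $T_i(s)$ and lies in $[0,1]^{m_i}$. Each small cube contains $T_i(S^k)$ with probability at least $c\delta^m$, so all are hit except with probability $\varepsilon^{2R}$. Give the first simulation in each small cube its interpolation weight for the point $T_i(s)$, and give all others weight zero. By Taylor's theorem the interpolation error for $a_i(\cdot,\theta)$ is at most $C\delta^d$.

In either case, if a required match is missing, all weights for that $i$ are zero and the error is at most $B_0$. Hence, for a constant $\Lambda$ depending only on $m$ and $R$,
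\begin{equation}\label{weights}
3\sum_kw_{ik}^2\le\Lambda^2,\qquad
\E\Big|\sum_kw_{ik}\,a_i(T_i(S^k),\theta)-a_i(T_i(s),\theta)\Big|^2\le C\varepsilon^{2R}.
\end{equation}

\subsection*{Linked loci}

Let $\bar x(\eta)$ be the mean haplotype. The score is $\eta_i'(\theta_i)(T_i-H\bar x_i(\eta))$, which gives A1. The conditional log-odds of each $x_i$ are bounded, which gives A2. For A3 it suffices to bound the derivatives of $\bar x$ in the maximum norm.

The matrix $\Sigma=J+I/4$ is positive definite with absolute row sums at most $1/2$. Since $|x|^2=n$ and $\exp(x^{\top}\Sigma x/2)=\E e^{w\cdot x}$ for $w\sim\Nor(0,\Sigma)$, the vector $\bar x(\eta)$ is the mean of $\tanh(\eta+w)$ under the density proportional to $\exp(-w^{\top}\Sigma^{-1}w/2)\prod_i\cosh(\eta_i+w_i)$. This density is invariant for the Langevin process
\[
w_t=Z_t+\int_0^te^{-(t-r)}\Sigma\tanh(\eta+w_r)\,dr,
\]
where $Z$ is a stationary Ornstein--Uhlenbeck process with unit rate and covariance $\Sigma$. The map $\Sigma\tanh$ is $\frac12$-Lipschitz in the maximum norm, so $w_t$ converges to that law. Differentiating $k$ times in $\eta$ and using induction on $k$ gives
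\[
\|D^kw_t\|\le\int_0^te^{-(t-r)}\big(\tfrac12\|D^kw_r\|+C_k\big)\,dr,
\]
hence $\|D^kw_t\|\le2C_k$. The derivatives of $\E\tanh(\eta+w_t)$ are thus bounded uniformly in $t$ and $n$, and by Arzel\`a--Ascoli the bounds pass to $\bar x$. Finally, $D\bar x$ is a covariance matrix, so $\nabla^2\ell_s\preceq2H\max_i\sup|\eta_i''|\,I$. This gives the claim about A4.

\section*{Appendix}

We use the following standard facts \cite{bgl}. An $\alpha$-strongly log-concave law has log-Sobolev constant $1/\alpha$. A law $\mu$ with log-Sobolev constant $\kappa$ satisfies $W_2(\nu,\mu)^2\le2\kappa\KL(\nu|\mu)$, and its $1$-Lipschitz functions are sub-Gaussian with variance parameter $\kappa$. We also use \cite[Theorem 3]{ccsw}: for such a $\mu$, the chain that draws $y\sim\Nor(\theta,hI)$ and then draws $\theta$ from the density proportional to $\mu(\theta)\exp(-|\theta-y|^2/2h)$ has laws $\rho_N$ satisfying
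\begin{equation}\label{prox}
\KL(\rho_N|\mu)\le(1+h/\kappa)^{-2N}\KL(\rho_0|\mu).
\end{equation}

\bigskip
\noindent{\bf Proof for Lemma \ref{lemma}.} Steps 1--3 match moments to order $\varepsilon^R$ for fixed $n$. Steps 4--6 turn this into a bound that is uniform in $n$.

\medskip
\noindent\emph{Step 1: Diagrams.} Define the symmetric tensors $A_k=\varepsilon^{k+1}D^kf(\theta)/\Lambda$ for $k\ge1$. As a Taylor series in $\varepsilon$,
\begin{equation}\label{taylor}
O(x)=\zeta+\sum_{k\ge0}\frac1{k!}A_{k+1}[x,\dots,x,\cdot\,].
\end{equation}
All series below are formal. We treat the $A_k$ as symbols and count only the powers of $\varepsilon$ that appear outside them.

A \emph{diagram} is a finite connected multigraph, loops allowed, that has at least one unpaired half-edge. Unpaired half-edges are called \emph{legs}. To evaluate a diagram at $u\in\R^n$, place $A_k$ at each vertex with $k$ half-edges, contract indices along the edges, and contract each leg with $u$. Its \emph{size} is the total number of half-edges at its vertices. We also admit $|u|^2$ as a diagram of size zero. There are finitely many diagrams of each size, and for fixed $n$ and $u$ a diagram of size $r$ has value $O(\varepsilon^r)$. A \emph{diagram series} is a formal linear combination of diagrams with coefficients independent of $n$, $f$, $\theta$ and $\varepsilon$.

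Repeated substitution of (\ref{taylor}) expands a circuit into rooted trees, with tensors $A_k$ at the vertices and normal vectors at the leaves. Write $G(\xi+u)$ for the circuit $G$ run with $\xi+u$ in place of $\xi$. The diagram formula \cite{pt} states that the joint cumulant of several products of centered jointly normal variables is the sum, over those pairings of the factors that connect all the products, of the products of the paired covariances. Pairing two leaves that carry the same normal vector contracts their indices. Consequently every joint cumulant of variables of the form $u\cdot G(\xi+u)$ is a diagram series. We call the first cumulant, $u\cdot\E\,G(\xi+u)$, the \emph{effect} of $G$.

\medskip
\noindent\emph{Step 2: Every diagram series is the effect of a circuit, up to diagrams of size greater than $R$.} The diagram $|u|^2$ is the effect of $G=\xi$. Let $\Gamma$ be any other diagram. Choose a leg, call its vertex the root, and choose a spanning tree. Cut every edge outside the spanning tree into two leaves carrying the same new standard normal vector, using independent vectors for different edges. Put $\xi$ on all legs except the chosen one. We obtain a rooted tree that defines a vector-valued polynomial $\tau$. Averaging over the new vectors restores the cut edges. Thus
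\begin{equation}\label{tri}
u\cdot\E\,\tau(\xi+u)=\Gamma(u)+\text{diagrams of the same size with fewer legs},
\end{equation}
where the extra terms come from pairings of $\xi$.

The \emph{nodes} of the tree are its tensor vertices and its leaves. Give each non-root node $q$ a sign $e_q$. For a leaf $q$, let $Q_q$ be the vector it carries. For a tensor vertex $v$, let $Q_v=O(\sum_qe_qQ_q)$, summing over the children of $v$; an empty sum is zero. Let $G$ be the average of $(\prod_qe_q)\,Q_{\rm root}$ over all choices of signs, with fresh readings for each choice. This is a circuit.

Expand $G$ by (\ref{taylor}) and average over the noises of the readings. In each term, an occurrence of $Q_v$ is either its noise $\zeta_v$ or a tensor, which we call a copy of $v$. The average over signs retains only terms in which every non-root $Q_q$ occurs an odd number of times. The average over noises retains only terms in which every $\zeta_v$ occurs an even number of times. Each surviving term therefore contains every leaf and a copy of every tensor vertex. Its size is its number of tensors plus its number of non-root nodes, which is at least the size of $\Gamma$. Equality requires each node to occur exactly once. The term is then $\tau$, with coefficient one, because the $k!$ orderings of $k$ children cancel the factor $1/k!$.

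By (\ref{tri}), the effect of $G$ is $\Gamma$ plus diagrams that are larger, or of equal size with fewer legs. This is a triangular system on the finitely many diagrams of size at most $R$. Linear combinations of circuits are circuits, so solving the system proves the claim.

\medskip
\noindent\emph{Step 3: Matching moments.} For $Y$ as in (\ref{corr}), a shift of $\xi$ gives
\[
\log\E e^{u\cdot Y}=\tfrac12|u|^2+\log\E\exp\sum_{j=1}^R\varepsilon^j\,u\cdot G_j(\xi+u).
\]
Expand the last term in cumulants. The coefficient of $\varepsilon^j$ is the effect of $G_j$ plus a diagram series determined by $G_1,\dots,G_{j-1}$. Given any diagram series $P_1,\dots,P_R$, Step 2 therefore lets us choose $G_1,\dots,G_R$ in turn so that
\begin{equation}\label{synth}
\log\E e^{u\cdot Y}=\tfrac12|u|^2+\sum_{j=1}^R\varepsilon^jP_j(u)+O(\varepsilon^{R+1}).
\end{equation}

For $a\in\{2,3\}$, put
\[
F(x)=f(\theta+\varepsilon^ax)-f(\theta)=\sum_{k\ge1}\frac{\Lambda\,\varepsilon^{(a-1)k-1}}{k!}A_k[x,\dots,x].
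\]
Then $\log\E e^{u\cdot X_a}=\frac12|u|^2+K^a(u)$, where $K^a(u)=\log\E e^{F(\xi+u)}-\log\E e^{F(\xi)}$. By the diagram formula, $K^a=\sum_{j\ge0}\varepsilon^jK^a_j$ with diagram series $K^a_j$, since the graphs without legs cancel. The exponent $(a-1)k-1$ vanishes only for $a=2$ and $k=1$. Hence
\[
K^2_0(u)=\Lambda A_1[u]=\varepsilon^2u\cdot\nabla f(\theta),\qquad K^3_0=0.
\]
Define $Y'$ by (\ref{synth}) with $P_j(u)=-K_j^2(u)$, and $Y''$ with $P_j(u)=K^3_j(\sqrt2u)$. The Laplace transforms of the two sides of each relation in (\ref{two}) now have the same Taylor coefficients in $\varepsilon$ through order $R$. For fixed $n$ these transforms are smooth in $(\varepsilon,u)$ near $\varepsilon=0$, by dominated convergence, because $\nabla f$ grows at most linearly and has bounded derivatives. So corresponding moments agree up to $O(\varepsilon^{R+1})$, with constants that may depend on $n$.

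\medskip
\noindent\emph{Step 4: The relative score.} We treat both relations together. Let $V$ be the left side, with density $\nu$. The right side has density $\nu^*\propto e^{-U}$, where
\[
U(v)=\tfrac16|v-\varepsilon^2\nabla f(\theta)|^2\qquad\text{or}\qquad U(v)=\tfrac14|v|^2-f(\theta+\varepsilon^3v/\sqrt2).
\]
In both cases $\nabla^2U\succeq I/3$.

Collect in $\omega$ the vector $z$, all normal vectors and reading noises of the circuits, and in the first case $x=X_2$. Then $\omega$ consists of a bounded number of blocks in $\R^n$. Its density is proportional to $\phi(\omega)e^{F}$, where now $F=f(\theta+\varepsilon^2x)-f(\theta)$ in the first case and $F=0$ in the second. We can write
\[
V=V_0(\omega)+\varepsilon E(\varepsilon,\omega),
\]
where $V_0=z+\xi+x$ or $V_0=z+\xi$, and $E$ does not depend on $z$. Integration by parts in $z$ gives $\nabla\log\nu(V)=-\E[z|V]$. Therefore
\begin{equation}\label{rel}
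\nabla\log(\nu/\nu^*)(V)=\E[\Phi|V],\qquad\Phi=\nabla U(V)-z.
\end{equation}
For a polynomial vector field $\psi$ we have $\E[\psi(V)\cdot\Phi]=\E_\nu[\psi\cdot\nabla U-\dv\psi]$, and the same expectation under $\nu^*$ is zero. The Taylor coefficients of $\nabla U$ in $\varepsilon$ are polynomials, and its remainders have polynomial growth. Step 3 thus gives, for fixed $n$,
\begin{equation}\label{weak}
\E[\psi(V)\cdot\Phi]=O(\varepsilon^{R}).
\end{equation}

\medskip
\noindent\emph{Step 5: Tame maps.} Call a smooth map $h(\varepsilon,\omega)$ with values in a bounded number of blocks $\R^n$ \emph{tame} if, for every $k\ge0$, its $k$-th derivative in $(\varepsilon,\omega)$ has norm at most $C_k(1+\log n+\|\omega\|)^{C_k}$ for $0\le\varepsilon\le1$. Derivatives are measured as multilinear maps for the maximum norms, and $C_k$ must not depend on $n$, $\theta$ or the particular regular $f$.

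Tameness is preserved by sums, by composition, by passing to $(\omega,\omega')\mapsto D_\omega h(\varepsilon,\omega)[\omega']$, and by passing to $(h(\varepsilon,\omega)-h(0,\omega))/\varepsilon$. It is also preserved by averaging over a standard normal block, since the maximum norm of such a block has $L^q$ norm at most $C_q(1+\log n)$.

By regularity, $\nabla f(\theta+\cdot)$ is tame. Hence $E$, $\Phi$ and $\varepsilon^{-1}\nabla_\omega F$ are tame. The transposed derivative $(\varepsilon,\omega,z')\mapsto(D_\omega E)^{\top}z'$ is tame as well. Indeed, by the chain rule each block of $D_\omega E$ is a sum of products of Hessians of $f$ at the reading points, with scalar coefficients polynomial in $\varepsilon$. Hessians are symmetric, so transposition only reverses the order of the factors.

The block $X_2$ obeys the same moment bounds as the normal blocks. It is $\frac12$-strongly log-concave, so its centered coordinates are sub-Gaussian. Moreover $\E X_2=\varepsilon^2\E\nabla f(\theta+\varepsilon^2X_2)$, which gives $\|\E X_2\|\le\varepsilon^2B_0+2\varepsilon^4B_1\E\|X_2\|$, and the last term can be absorbed. It follows that every tame $h$ satisfies
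\begin{equation}\label{tame}
\E|h|^2\le Cn(1+\log n)^C\le C'n^2.
\end{equation}

\medskip
\noindent\emph{Step 6: Extracting powers of $\varepsilon$.} We claim that for $k=0,\dots,R$ there is a tame $\Phi_k$ such that
\begin{equation}\label{ind}
\E[\psi(V)\cdot\Phi]=\varepsilon^k\,\E[\psi(V)\cdot\Phi_k]
\end{equation}
for all smooth $\psi$ that, with their derivatives, have polynomial growth. Take $\Phi_0=\Phi$. Suppose that (\ref{ind}) holds for some $k<R$, and let $h(\omega)=\Phi_k(0,\omega)$. Divide (\ref{ind}) by $\varepsilon^k$, let $\varepsilon\to0$ and use (\ref{weak}). For standard normal $\omega$, we find that $h$ is orthogonal to all polynomials in $V_0$. These are dense in $L^2$ of the law of $V_0$, so $\E[h|V_0]=0$.

Let $\Pi$ be the orthogonal projection onto the kernel of the linear map $V_0$. It acts on the blocks by a fixed scalar matrix, so it is bounded in the maximum norm. With $\omega'$ standard normal, put
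\[
\omega_t=(I-\Pi)\omega+t\,\Pi\omega+\sqrt{1-t^2}\,\Pi\omega',\qquad
\mathsf N(\omega)=\int_0^1\E_{\omega'}\big[Dh(\omega_t)\big]\Pi\,dt .
\]
The map $(\omega,\omega'')\mapsto\mathsf N(\omega)\omega''$ is tame. The function $t\mapsto\E_{\omega'}h(\omega_t)$ runs from $0$ to $h(\omega)$. Differentiating it and integrating by parts in $\omega'$ gives
\[
h=\mathsf N\omega-\dv\mathsf N,
\]
with the divergence taken row by row.

Now integrate by parts against the actual density of $\omega$, which is proportional to $\phi e^F$. Since $\Pi(D_\omega V_0)^{\top}=0$, the linear part of $V$ contributes nothing, and
\[
\E[\psi(V)\cdot h]=\varepsilon\,\E\sum_{i,j}\partial_j\psi_i(V)\,\mathsf M_{ij}+\E[\psi(V)\cdot\mathsf N\nabla_\omega F],
\qquad\mathsf M=\mathsf N(D_\omega E)^{\top}.
\]
As $\partial_j\psi_i(V)=\partial_{z_j}[\psi_i(V)]$, a further integration by parts in $z$ turns the first expectation into $\E[\psi(V)\cdot(\mathsf Mz-\dv_z\mathsf M)]$. Thus (\ref{ind}) holds for $k+1$ with
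\[
\Phi_{k+1}=\frac{\Phi_k-h}{\varepsilon}+\mathsf Mz-\dv_z\mathsf M+\mathsf N\,\frac{\nabla_\omega F}{\varepsilon}.
\]
By Step 5, $(\varepsilon,\omega,z')\mapsto\mathsf Mz'$ is tame. So is $\dv_z\mathsf M=\E_{z'}D_z(\mathsf Mz')[z']$, where $z'$ is standard normal. Hence $\Phi_{k+1}$ is tame, and the claim follows.

By (\ref{rel}), (\ref{ind}) with $k=R$, and (\ref{tame}),
\[
\E_\nu|\nabla\log(\nu/\nu^*)|^2=\varepsilon^{2R}\,\E\big|\E[\Phi_R|V]\big|^2\le Cn^2\varepsilon^{2R}.
\]
The log-Sobolev inequality for $\nu^*$ gives $\KL(\nu|\nu^*)\le Cn^2\varepsilon^{2R}$. Pinsker's inequality and the transport inequality finish the proof. \hfill$\Box$

\bigskip
\noindent{\bf Proof for Theorem \ref{score}.} Let $r_j$ be the supremum over $\theta$ and $s$ of the $W_2$ distance between $\Score_j(\theta,s)$ and an exact reading of $\ell_s$ at $\theta$. Then $r_0\le B_0\sqrt n$.

Fix $j\ge1$ and condition on $S^1,\dots,S^L$. The weights are now fixed and the $V^k$ are independent. Each $X^k$ has the law of $X_2$ for $f=\ell_{S^k}$, and it is independent of $z^k$ and $Y^k$.

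We first couple $Y^k$ with the version that uses exact readings, one call at a time. Given the past, a call at $\theta+\varepsilon\tilde x$ can be written as
\[
\zeta+\varepsilon^2\nabla f(\theta+\varepsilon\tilde x)/\Lambda+e,
\]
where $\zeta$ is standard normal and $\E|e|^2\le r_{j-1}^2$. Use the same $\zeta$ for the exact reading, which is taken at $\theta+\varepsilon x$, say. The two results differ by at most $|e|+2B_1\varepsilon^3|\tilde x-x|$. By induction over the bounded number of calls, all readings differ by at most $Cr_{j-1}$ in $L^2$. Every circuit in (\ref{corr}) is multiplied by a positive power of $\varepsilon$, so the two versions of $Y^k$ differ by at most $C\varepsilon r_{j-1}$. By Lemma \ref{lemma} with order $R+1$, we can couple the $V^k$ with conditionally independent vectors
\[
\bar V^k\sim\Nor(\varepsilon^2\nabla\ell_{S^k}(\theta),3I),\qquad
\big(\E|V^k-\bar V^k|^2\big)^{1/2}\le C\varepsilon r_{j-1}+Cn\varepsilon^{R+1}.
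\]

By Cauchy--Schwarz and (\ref{weights}), replacing every $V^k$ by $\bar V^k$ changes the output by a vector of squared length at most $\sum_k|V^k-\bar V^k|^2$. After this replacement, the coordinates of the output are conditionally independent normal variables of variance one. By A1 their means are
\[
\frac{\varepsilon^2}\Lambda\sum_kw_{ik}\,a_i(T_i(S^k),\theta).
\]
By (\ref{weights}), this mean vector is within $C\sqrt n\,\varepsilon^R$ of $\varepsilon^2\nabla\ell_s(\theta)/\Lambda$ in $L^2$. Removing the conditioning, we obtain
\[
r_j\le C\sqrt L\,\varepsilon\,(r_{j-1}+n\varepsilon^R)+C\sqrt n\,\varepsilon^R.
\]
Since $L\le C\varepsilon^{-1/(2R)}\log(1/\varepsilon)$, we have $C\sqrt L\,\varepsilon\le\varepsilon^{1/2}\le1/2$ for small $\varepsilon$. Hence
\[
r_{2R}\le\varepsilon^Rr_0+Cn\varepsilon^R\le C'n\varepsilon^R.
\]

The number $N_j$ of simulations used by $\Score_j$ satisfies $N_0=0$ and $N_j\le L(1+CN_{j-1})$. Thus $N_{2R}\le(CL)^{2R}\le C'\varepsilon^{-1}\log^{2R}(1/\varepsilon)\le C''\varepsilon^{-2}$. If all statistics are discrete, the factor $\varepsilon^{-1}$ is absent. \hfill$\Box$

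\bigskip
\noindent{\bf Proof for Theorem \ref{main}.} Choose an integer $R>6$ with $16/(R-6)<\beta$. Let $M=\kappa n/\gamma\ge2$, and set
\[
\varepsilon=cM^{-2/(R-6)},\qquad N=\lceil C\kappa\varepsilon^{-6}\log M\rceil .
\]

The function $f$ in step 3 is regular at $x$, because $\nabla f(x)=\nabla\ell_{s_{obs}}(x)$. To obtain a reading of $f$ at $\theta'$, call $\Score_{2R}(\theta',s_{obs})$, add an independent standard normal vector, add the known vector $\varepsilon^2(\nabla\log\pi(\theta')-\nabla\log\pi(x))/\Lambda$, and divide by $\sqrt2$. The total variation distance between $\Nor(v,I)$ and $\Nor(v',I)$ is at most $|v-v'|$. By Theorem \ref{score}, the result is therefore within total variation distance $Cn\varepsilon^R$ of an exact reading with constant $\sqrt2\Lambda$. We use the correction $Y''$ of order $R$ for that constant.

Substituting $\theta=x+\varepsilon^3v$ and using the equation for $x$ gives
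\[
\mu(\theta)\exp\big(-|\theta-y|^2/2\varepsilon^6\big)\ \propto\ \phi(v)\exp f(x+\varepsilon^3v).
\]
The right side is the density of $X_3$ up to normalization. By Lemma \ref{lemma}, each round of the algorithm is within total variation distance $Cn\varepsilon^R$ of a round of the chain in (\ref{prox}) with $h=\varepsilon^6$, whatever the current state. The accumulated error is at most
\[
CNn\varepsilon^R\le C'\gamma M(\log M)\,\varepsilon^{R-6}\le\gamma/2
\]
when $c$ is small.

It remains to bound the error of the exact chain. The function $\ell=\ell_{s_{obs}}$ is $B_0\sqrt n$-Lipschitz and $\pi\propto\mu e^{-\ell}$, so $\KL(\pi|\mu)$ is finite. Jensen's inequality and the transport inequality give
\[
\KL(\pi|\mu)\le\E_\mu\ell-\E_\pi\ell\le B_0\sqrt{2\kappa n\KL(\pi|\mu)},
\]
whence $\KL(\pi|\mu)\le2B_0^2\kappa n$. By (\ref{prox}) and Pinsker's inequality, the exact chain is within $\gamma/2$ of $\mu$ after $N$ rounds.

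Each round takes a bounded number of readings. The total number of simulations is thus at most
\[
CN\varepsilon^{-2}\le C'\kappa M^{16/(R-6)}\log M\le C''\kappa M^\beta. \tag*{$\Box$}
\]

\bigskip
\noindent{\bf Proof for Theorem \ref{lower}.} Each $T_i$ is uniform on four values, and together the $T_i$ are the whole data. They determine $y$, and up to a constant the log-likelihood is $\sum_i\log(1+\frac12b_i\tanh\theta_i)$ with $b=\sigma^{-1}(y)$. This gives A2 and A3. The posterior is a product of standard normal densities, each multiplied by a function with values in $[\frac12,\frac32]$. Bounded perturbation and tensorization \cite{bgl} give A4 with $\kappa=3$.

Let $\sigma$ be uniformly random, so that $b^*=\sigma^{-1}(y_{obs})$ is uniform. Compare the algorithm with a run in which the simulator assigns to each new vector $b$ a uniformly chosen unused value other than $y_{obs}$. That run is independent of $b^*$. The two runs can be coupled to agree unless the second generates $b^*$, which has probability at most $2^{n-2}/2^n=1/4$.

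Let $c_0=\frac12\E|\tanh Z|$ for a standard normal $Z$, and consider the event $\sum_ib_i^*\operatorname{sign}\theta_i\ge c_0n/2$. By Hoeffding's inequality, its posterior probability is at least $1-e^{-c_0^2n/8}$. For an output independent of $b^*$, its probability is at most $e^{-c_0^2n/8}$. The total variation error, averaged over $\sigma$, is therefore at least $3/4-2e^{-c_0^2n/8}$, which exceeds $1/2$ for large $n$. \hfill$\Box$

\end{document}
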